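# On the Number of Agents Federated Learning Can Serve When Agents Defect

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, an agent may leave for good once the broadcast model is accurate enough on its own data. Han, Patel, Shao and Wang proposed an algorithm meant to prevent such defections and return a model that is good for all $M$ agents. They assume smooth convex losses with a shared minimizer and linearly independent gradients. We show that no algorithm has this guarantee. In the worst case under the same assumptions, every deterministic algorithm returns a model that is good for only $O(\log M)$ agents. This holds with unlimited rounds, and the loss of the remaining agents does not vanish as the defection threshold tends to zero. For randomized algorithms we prove a bound of $O(\sqrt M\log M)$. We also give a randomized algorithm that serves $\ln M$ agents in expectation when sublevel sets are bounded and the dimension is at least $M$.

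## 1 Introduction

Federated learning lets several data owners train one model without pooling their data (McMahan et al., 2017). Consider $M$ banks that build a common fraud detector through a central server. Bank $m$ has a loss $F_m$, and the server wants to minimize
$$F(w)=\frac1M\sum_{m=1}^M F_m(w).$$
In each round the server broadcasts a model, and the banks report their losses and gradients. Reporting is costly, so a bank that receives a model with loss at most $\epsilon$ may keep it and leave.

Han et al. (2023) introduced this model of ***defections*** and showed that uniform averaging can fail in it. They proposed an algorithm, ADA-GD, with the stated guarantee that nobody defects and the final loss is at most $4\epsilon$. Besides standard conditions, the guarantee assumes only *minimal heterogeneity*: the agents' nonzero gradients are linearly independent.

A server might settle for much less. It could let some agents defect, accept losses far above $\epsilon$, and aim to help only a fraction of the agents. This leads to two questions:

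> ***1. Under the assumptions of Han et al., can any algorithm find a model that is good for even a constant fraction of the agents?***
>
> ***2. How many agents can be served without any heterogeneity assumption?***

**Contributions.** In Section 3, we answer the first question negatively. A two-agent example shows that the guarantee for ADA-GD fails as stated. Our main result, Theorem 1, shows that no other algorithm can come close to it: in the worst case, **every deterministic algorithm serves only $O(\log M)$ agents**. The algorithm may use unlimited rounds and memory, broadcast arbitrary models, and cause defections on purpose. One agent can always be served, so the bound is optimal up to the logarithm. Theorem 2 shows that randomized algorithms also serve a vanishing fraction of the agents.

In Section 4, we turn to the second question. We use the Borsuk–Ulam theorem to serve $\ln M$ agents in expectation on problems with bounded sublevel sets. Both negative results hold for these problems too. Hence no bound that covers all algorithms can be sublogarithmic on this class. We do not determine the exact order for deterministic or for randomized algorithms; Section 5 lists the gaps.

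**Related Work.** The closest results are Observations 2–4 of Han et al. (2023). Each gives two agents and shows that the output fails one of them. Each also needs a restriction: a starting point that already satisfies an agent, uniform aggregation, or small steps on a problem that is not minimal heterogeneous. We need none of these, and we show that the output fails almost every agent. The fraction of agents whose loss requirement is met was introduced by Cho et al. (2022) as *global model appeal*. To our knowledge, no earlier work bounds it when satisfied agents leave. Section 6 covers further work and the sources of our techniques.

## 2 Problem Setup

We use the setting of Han et al. with domain $\mathbb R^d$. A *problem* is a tuple of losses $F_1,\dots,F_m,\dots,F_M:\mathbb R^d\to[0,\infty)$.

**Assumption 1.** Each $F_m$ is convex and has an $H$-Lipschitz gradient.

**Assumption 2 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz.

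**Assumption 3 (Realizability).** Some $w^\star$ has $F_m(w^\star)=0$ for all $m$.

**Definition 1 (Minimal Heterogeneous Problems).** A problem belongs to $\mathcal F_{\rm hetero}$ if, at every $w$, the nonzero vectors among $\nabla F_1(w),\dots,\nabla F_M(w)$ are linearly independent.

**Rational Agents.** Let $\mathcal M$ be the set of agents still present, initially $[M]$. In each round the server broadcasts one model $w$. An agent $m\in\mathcal M$ with $F_m(w)\le\epsilon$ defects and is removed from $\mathcal M$. Every other agent in $\mathcal M$ reports $(F_m(w),\nabla F_m(w))$.

**Algorithms.** An algorithm starts from a given $w_0$. It chooses each broadcast as an arbitrary function of the history and, if randomized, of its coins. It may stop at any time and output any $\hat w$, whether or not $\hat w$ was broadcast. This includes ADA-GD and every intermittently communicating first-order (ICFO) algorithm of Han et al.

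**Definition 2 (Served Agents).** For $\Delta\ge\epsilon$, let $\mathrm{served}_\Delta(w)=|\{m\in[M]:F_m(w)\le\Delta\}|$. Agents that have defected are included in this count. A run that never stops serves no one.

## 3 How Many Agents Can One Model Serve?

Theorem 1 of Han et al. concerns problems in $\mathcal F_{\rm hetero}$ that satisfy Assumptions 1–3 and have $F_m(w_0)>\epsilon$ for all $m$. It states that, for $0<\delta\le\epsilon<1$ and a small step size, ADA-GD causes no defection and outputs $\hat w$ with $F(\hat w)\le\epsilon+3\delta$.

**Observation 1.** *This statement fails on a problem with two agents in $\mathbb R^2$.*

Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. Take
$$F_1(x,y)=\varphi(y),\qquad F_2(x,y)=\varphi\big(y+2+\ln(1+e^x)\big),$$
with $w_0=(0,1)$ and $\epsilon=\delta=1/8$. Both losses are convex, smooth and Lipschitz, and both vanish at $(0,-3)$. Their gradients are multiples of the independent vectors $(0,1)$ and $(e^x/(1+e^x),1)$.

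ADA-GD outputs a model that it has already broadcast. If agent 1 did not defect there, then $y>0$. Hence $F_2>3/2$ and $F>3/4>\epsilon+3\delta$.

The gap lies in their termination lemma. A projected gradient that is nonzero everywhere can still tend to zero along unbounded iterates.

This example is easy for other algorithms, so one might hope to restore the guarantee with a better method. Our main result rules this out.

**Theorem 1.** *For every $M\ge2$ there are $d\le M^4+2M$, a level $\Delta=2^{-O(M^2\log M)}$, a point $w_0$, and a finite family of problems on $\mathbb R^d$ with the following properties.*

1. *Each problem is in $\mathcal F_{\rm hetero}$ and satisfies Assumptions 1–3 with $H=L=1$ and $\|w_0-w^\star\|_2\le1$. Also $F_m(w_0)>\Delta$ for all $m$.*
2. *For every $\epsilon\in(0,\Delta]$ and every deterministic algorithm, some problem in the family gives*
$$\mathrm{served}_\Delta(\hat w)\le 19\lceil\log_2(M+1)\rceil .$$

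The family and $\Delta$ do not depend on $\epsilon$. For $M\ge400$, the output therefore has $F(\hat w)>\Delta/2$ however small $\epsilon$ is. Without defections, gradient descent on $F$ would bring every agent's loss below $\epsilon$.

**Theorem 2.** *For every perfect square $M\ge4$, there are $d,\Delta,w_0$ as above and a distribution over problems with property 1 such that, for every $\epsilon\in(0,\Delta]$, every randomized algorithm has*
$$\mathbb E\,[\mathrm{served}_\Delta(\hat w)]=O(\sqrt M\log M).$$

**Remark (Bounded Sublevel Sets).** Both theorems also hold, with $d\ge M$, if membership in $\mathcal F_{\rm hetero}$ is replaced by boundedness of all sublevel sets.

We now describe the construction informally; Appendix A has the proofs. The minimizer $w^\star$ encodes a secret ordering of the agents and one private number per agent. To learn position $t+1$ of the ordering, the server must broadcast a model that satisfies the agent in position $t$. We call that agent a *guard*. The agents thus defect one after another.

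This alone harms nobody. A guard must accept the models that agree with what the server already knows, so it would remain satisfied at the end. We therefore *erase* each guard. Near models that get the ordering right up to a later position, its loss gains a term that requires its private number.

A server with unlimited rounds could find that term by exhaustive search before the guard leaves. So the term needs a later guard of its own. The server must not learn who that is, so every candidate has to act as a *decoy* that accepts the corresponding guess.

The difficulty is that decoys and unerased guards both count as served. We keep their number small by placing the positions on a binary tree, where each node erases its children. A position then needs decoys only for its $O(\log M)$ ancestors. The only unerased guards are children of those nodes. For Theorem 2, each position holds a random team of $\sqrt M$ agents, which is unlikely to have left entirely before its turn.

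## 4 Serving Logarithmically Many Agents through Random Release

Could the logarithm be replaced by a constant for all algorithms? On problems with bounded sublevel sets, it cannot. Fix $\delta>0$, and suppose that every set $\{F_m\le\epsilon+\delta\}$ lies in a known open cube $(-R,R)^d$.

Choose $\eta\le\delta/(L\sqrt d)$ with $R/\eta$ an integer, and consider the grid $\eta\mathbb Z^d\cap[-R,R]^d$. Two grid points are *neighbors* if they differ by at most $\eta$ in every coordinate.

> **Algorithm 1: Random Release**
>
> Set $A=[M]$, and $V_m=\emptyset$ for all $m$. While $A\neq\emptyset$, run the following phase.
>
> 1. Broadcast every grid point on the boundary of the cube.
> 2. Whenever a point of this phase has $F_m>\epsilon+\delta$ for all $m\in A$, broadcast its neighbors that are new to this phase.
> 3. For each $m\in A$, add to $V_m$ the points of this phase with $F_m\le\epsilon+\delta$.
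> 4. Remove a uniformly random agent from $A$.
>
> Return a point within distance $\delta/L$ of as many of the sets $\mathrm{conv}(V_m)$ as possible.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $d\ge M$, and the sublevel sets lie in the cube as above. Then Algorithm 1 stops, and*
$$\mathbb E\,[\mathrm{served}_{\epsilon+2\delta}(\hat w)]\ge 1+\frac12+\dots+\frac1M>\ln M .$$

Each phase maps the union of the sublevel sets of $A$ from outside, without losing any agent of $A$. By the Borsuk–Ulam theorem, some agent is seen on two opposite sides of $w^\star$. Convexity then certifies that this agent accepts $w^\star$, although the server does not know which agent it is. That agent is released next with probability $1/|A|$, which gives the harmonic sum. The proof is in Appendix B.

## 5 Discussion

Linear independence of the gradients does not protect a federation from defections. Any correct guarantee for all agents needs a stronger hypothesis, such as a quantitative form of independence. Several questions remain open.

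**Deterministic Algorithms.** The worst-case number of served agents lies between $1$ and $O(\log M)$. We do not know whether Algorithm 1 can be derandomized.

**Randomized Algorithms.** For bounded sublevel sets and $d\ge M$, the answer lies between $\ln M$ and $O(\sqrt M\log M)$. A polynomial answer would mean that randomization helps exponentially.

**Precision.** Our $\Delta$ is exponentially small under the normalization of Theorem 1. Some decay with $M$ is necessary. Suppose the server takes a unit gradient step for any present agent with loss above $\Delta$. Each step lowers $\|w-w^\star\|_2^2$ by at least $2\Delta$. So each agent is seen to have loss at most $\Delta$ at one of at most $1+1/(2\Delta)$ broadcasts, and the best broadcast serves $\Omega(\Delta M)$ agents. Whether Theorem 1 holds with $\Delta=1/\mathrm{poly}(M)$ is open.

## 6 Other Related Work

### 6.1 Participation in Federated Learning

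Blum et al. (2021) and Karimireddy et al. (2022) study how much data strategic agents contribute. Donahue and Kleinberg (2021) study which coalitions are stable. Werner et al. (2024) design a defection-free scheme for competing firms. Maleki et al. (2026) and Yashwanth et al. (2026) give training methods that account for agents' utilities. These works ask how to make participation worthwhile, while we bound what the server can learn when satisfied agents leave.

### 6.2 Techniques

Resisting oracles, and maxima whose pieces are revealed one at a time, go back to Nemirovski and Yudin (1983); see also Carmon et al. (2020). Smoothing a hard function locally follows Guzmán and Nemirovski (2015). We smooth by averaging over a ball, as in Duchi et al. (2012). Letting a tree node replace its children is the binary-counter idea of Bentley and Saxe (1980). The harmonic sum in Theorem 3 is an instance of backwards analysis (Seidel, 1993).

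## A Missing Details from Section 3

### A.1 The Hard Problems

Write $M=Tk$ with $T\ge2$. Theorem 1 uses $k=1$, and Theorem 2 uses $k=T$.

**The tree.** Fix a rooted tree with $T$ nodes, at most two children per node, and $h=\lceil\log_2(T+1)\rceil$ levels. Number its nodes $1,\dots,T$ in post-order, and let $\pi(t)$ be the pre-order rank of node $t$. Let $\mathrm{Up}(t)$ consist of $t$ and its ancestors. We use two standard facts.

- **(T1)** If $g\in\mathrm{Up}(t)$ and $t\le s\le g$, then $g\in\mathrm{Up}(s)$.
- **(T2)** We have $\pi(s)>\pi(t)$ if $s$ is a child of $t$, or if $s>t$ and $s\notin\mathrm{Up}(t)$.

**The scales.** Let $\mathrm{ht}(t)$ be the height of node $t$, with leaves at height $0$. Set
$$\gamma=\frac1{100M^4},\quad \omega_1=\gamma,\quad \omega_{t+1}=\gamma^{2\cdot4^{\mathrm{ht}(t)}}\omega_t,\quad \nu_t=\frac{\omega_{t+1}}\gamma,\quad \theta=\frac{4^{-T}\omega_{T+1}}{10}.$$
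Both sequences decrease, and
$$\omega_{t+1}\le\gamma^2\omega_t,\qquad \nu_t\le\gamma\omega_t,\qquad \omega_s\nu_g\le\gamma\omega_g^2\ \text{ for } g\in\mathrm{Up}(s).\tag{1}$$
To see the last bound, let $j=\mathrm{ht}(g)$. The sum of $4^{\mathrm{ht}}$ over the proper descendants of $g$ is at most $\sum_{i=1}^j2^i4^{j-i}\le4^j-1$. So $\omega_g/\omega_s\ge\gamma^{2(4^j-1)}$ by (T1), while $\nu_g/\omega_g=\gamma^{2\cdot4^j-1}$. The same sum at the root gives $\theta=2^{-O(M^2\log M)}$.

**Schedules.** A *schedule* $\sigma=(\sigma_1,\dots,\sigma_T)$ is an ordered partition of $[M]$ into *teams* of size $k$. Write $\sigma(m)=r$ if $m\in\sigma_r$. Represent $\sigma$ by the vector of all products $\mathbf 1\{\sigma(m)=r\}\mathbf 1\{\sigma(j)=s\}$. Let $P\subset\mathbb R^{(MT)^2}$ be the convex hull of these vectors, and let $Q=P\times[0,1]^M$.

Each $x\in P$ is the mean vector of a random schedule $\sigma$. We write $\mathbb E_x$ and $\Pr_x$ for its expectations and probabilities. The expectations below involve products of at most two indicators. They are therefore linear in $x$, and we extend them to all $x$ by the same linear formulas.

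For a prefix $\tau=(\tau_1,\dots,\tau_t)$ of a schedule, with length $|\tau|=t\ge0$, define
$$\Psi^\tau(x)=\sum_{r\le t}\omega_r\,\mathbb E_x|\tau_r\setminus\sigma_r| .$$
Let $\pi_\tau(m)=\pi(r)$ if $m\in\tau_r$, and $\pi_\tau(m)=T+1$ if $m$ does not occur in $\tau$. Define
$$\phi_m(x)=\max_\tau\Big\{(T+3)|\tau|+\pi_\tau(m)-\frac{\Psi^\tau(x)}{\nu_{|\tau|}}\Big\},\qquad \beta_m(x)=\mathbb E_x[\omega_{\sigma(m)}],$$
where the maximum is over all prefixes of all schedules. On $P$ we have $T+1\le\phi_m\le4M^2$.

**The pieces.** A problem is specified by three things:

- a secret schedule $a$;
- private numbers $\xi_m\in\{1/M,2/M,\dots,1\}$;
- a set of *erased* agents, none of them in the root team $a_T$.

Put $\Psi_t=\Psi^{(a_1,\dots,a_t)}$ and
$$\ell_{m,t}(x)=\sum_{r\le t}\omega_r\,\mathbb E_x\big[\,|a_r\setminus\sigma_r|\cdot\mathbf 1\{\sigma(m)\in\mathrm{Up}(r)\}\big].$$
On $P$ we have
$$0\le\Psi_T-\Psi_t\le M\omega_{t+1},\qquad \omega_r\Pr\nolimits_x[\sigma(j)\ne r]\le\Psi_t\quad(r\le t,\ j\in a_r).\tag{2}$$
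The *pieces* of agent $m$ are the following convex functions of $x$, $y\in\mathbb R^M$ and $z\in\mathbb R$:
$$\begin{aligned}
O_m&=z+\phi_m(x)-5M^2,\\
A_{m,r}&=4^{-r}\Big[\Psi_r-\big(2+\tfrac rT\big)(\beta_m+\ell_{m,r})\Big]&&\text{for }1\le r\le a(m),\\
E_m&=\tfrac12\Big[\,|y_m-\xi_m|-\Psi_g/\nu_g\Big]&&\text{if $m$ is erased, with $g$ the parent of $a(m)$.}
\end{aligned}$$

**The losses.** Let $\Lambda=\mathrm{poly}(M)/\nu_T\ge1$ be a Lipschitz constant for all $\phi_m$, $A_{m,r}$ and $E_m$, in all problems. Put $\kappa=\Lambda(5M^2+6)/\theta$ and $\varrho=\theta/(4\kappa)$. For $v=(x,y)$ and $\zeta\in\mathbb R$, substitute
$$z=\kappa\,\mathrm{dist}(v,Q)+\zeta .$$
Each piece becomes a convex, $2\kappa$-Lipschitz function of $(v,\zeta)$ that is nondecreasing in $\zeta$.

Let $G_m$ be the maximum of $6\theta$ and the pieces of agent $m$. Let $\tilde G_m(v,\zeta)$ be its average over the ball of radius $\varrho$ around $(v,\zeta)$. A model is $w=(v,u)$ with $u\in\mathbb R^M$, so $d=(MT)^2+2M$. Define
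$$\mathrm{sp}(s)=\ln(1+e^s),\qquad \zeta(u)=\sum_j\mathrm{sp}(u_j),\qquad \psi(s)=\sqrt{\max(s,0)^2+\theta^2}-\theta,$$
$$F_m(w)=\psi\Big(\tilde G_m(v,\zeta(u))+\frac{\theta\,\mathrm{sp}(u_m)}{5M^2}-7\theta\Big).$$

For $a(m)\ge t$, define $G_m^t$ and $F_m^t$ in the same way, using only the pieces $O_m,A_{m,1},\dots,A_{m,t}$. We call the other pieces *hidden at stage $t$*. The function $F_m^t$ depends on the problem only through $a_1,\dots,a_t$.

Finally, let $(\bar x,\bar y)$ be the projection of $v$ onto $Q$, and let
$$\mathcal N_r(w)=\{j:\Pr\nolimits_{\bar x}[\sigma(j)=r]>1/2\}.$$
This is the guess that $w$ makes for team $r$. It does not depend on the problem, and $|\mathcal N_r(w)|<2k$. Fix any $w_0=(v_0,0)$ with $\mathrm{dist}(v_0,Q)=1$.

### A.2 Proof of Theorem 1

We need three properties of the construction, proved in Sections A.4–A.6.

**Lemma 1 (The problems are valid).** *Each problem is in $\mathcal F_{\rm hetero}$ and satisfies Assumptions 1–3 with $H,L\le2^{O(M^2\log M)}$ and $\|w_0-w^\star\|_2\le\mathrm{poly}(M)$. Moreover, $F_m(w_0)>\theta$ for all $m$.*

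**Lemma 2 (Hidden pieces are guarded).** *Let $a(m)\ge t$. Then $F_m=F_m^t$ in a neighborhood of $w$, unless some $g\in\mathrm{Up}(t)$ satisfies all of the following:*

1. *$a_r\subseteq\mathcal N_r(w)$ for every $r\le g$;*
2. *$F_j^t(w)=0$ for every $j\in a_g$;*
3. *either $g=t<a(m)$, or $m$ is erased and $g$ is the parent of $a(m)$.*

**Lemma 3 (Few erased agents are served).** *For every $w$, at most $16hk$ erased agents have both $F_m(w)\le\theta$ and $|\bar y_m-\xi_m|\ge1/(2M)$.*

By Lemma 1, rescaling $w$ and the losses gives property 1 of the theorem and turns $\theta$ into $\Delta$. So we work at the original scale, with $\epsilon\le\theta$.

**A simulation.** We answer the algorithm while looking at $a$ one team at a time. The state is a pair $(t,\mathcal M)$, initially $(1,[M])$. When $w$ is broadcast, there are two cases.

- *Ordinary round.* Some $j\in a_t\cap\mathcal M$ has $F_j^t(w)>\epsilon$. Every $m\in\mathcal M$ reports or defects as if its loss were $F_m^t$.
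- *Advancing round.* Otherwise, the agents of $a_t\cap\mathcal M$ defect. Every other $m\in\mathcal M$ acts as if its loss were $F_m^{t+1}$, and $t$ increases by one.

Every $m\in\mathcal M$ has $a(m)\ge t$ throughout. Call a round *faithful* if its outcome is the one the true losses give. We have two criteria.

**(F1)** *An advancing round is faithful if $a_{t+1}\not\subseteq\mathcal N_{t+1}(w)$.*

To see this, apply Lemma 2 at stage $t$ to the members of $a_t$, and at stage $t+1$ to the other agents. In both cases an exception has $g\ge t+1$, which contradicts item 1.

**(F2)** *An ordinary round is faithful unless some proper ancestor $g$ of $t$ has three properties: a child of $g$ holds an erased agent, $a_g\subseteq\mathcal N_g(w)$, and no member of $a_g$ is present after the round.*

This is Lemma 2 again, since item 2 excludes $g=t$ in an ordinary round.

**The adversary.** Take $k=1$ and $a_1=\{1\}$. Run the simulation until the algorithm stops or $|\mathcal M|\le2$. In an advancing round, $\mathcal M\setminus a_t$ contains at least two agents, and $|\mathcal N_{t+1}(w)|\le1$. Choose as $a_{t+1}$ one of these agents outside $\mathcal N_{t+1}(w)$.

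Let $n$ be the last value of $t$, and complete the schedule arbitrarily. Erase every agent except those at the root or at a child of a proper ancestor of $n$. At most $2h-1$ agents are not erased.

Every simulated round is faithful, whatever $\xi$ is. For advancing rounds this follows from (F1). For an ordinary round at stage $t$, suppose $g$ is as in (F2).

- If $g>n$, then $g$ is a proper ancestor of $n$ by (T1). Its children then hold no erased agent.
- If $g\le n$, then the member of $a_g$ was still present when it was chosen, in a later round.

Both cases contradict the choice of $g$.

If the simulation runs forever, the algorithm serves no one. If it ends with $|\mathcal M|\le2$, fix $\xi_m$ for the agents in $\mathcal M$; the rest of the run involves only their losses. In every case the output, if there is one, does not depend on the private numbers not yet fixed. Choose each of them at distance at least $1/(2M)$ from the coordinate $\bar y_m$ of the output. Lemma 3 gives
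$$\mathrm{served}_\theta(\hat w)\le16h+(2h-1)+2\le19h.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Take $k=T=\sqrt M$. Draw $a$ and all $\xi_m$ independently and uniformly, and erase every agent outside $a_T$. Put $n_0=3k+4\sqrt M\ln M$. Run the simulation until the algorithm stops or $|\mathcal M|<n_0$. Since $n_0>k$, every simulated round starts with $t<T$.

Call a round with initial state $(t,\mathcal M)$ *unlucky* if, for some $g>t$, the team $a_g$ is disjoint from
$$\mathcal M\setminus\big(a_t\cup\mathcal N_g(w)\big).$$
This set consists of at least $4\sqrt M\ln M$ agents outside $a_1\cup\dots\cup a_t$. Condition on the algorithm's coins and on the teams examined so far, which determine the broadcast $w$. Each $a_g$ with $g>t$ is then a uniform $k$-subset of the agents outside $a_1\cup\dots\cup a_t$. So the round is unlucky with conditional probability at most $T\exp(-4k\sqrt M\ln M/M)=TM^{-4}$.

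Call a round *critical* if it is the first round, changes the state, or follows a round that changes the state. The same conditioning determines whether a round is critical. There are at most $2(M+T)+1\le4M$ critical rounds. Hence, with probability at least $1-1/M$, no critical round is unlucky.

On this event every simulated round is faithful. For critical rounds this follows from (F1) and (F2), because $a_g\subseteq\mathcal N_g(w)$ would make the round unlucky. A noncritical round is ordinary and has no defection. An exception in (F2) would then mean $a_g\cap\mathcal M=\emptyset$. But the first round with the same state would be critical and unlucky.

The event depends only on $a$ and the coins. On it, the output depends on the private numbers of fewer than $n_0$ agents, and these agents are determined by $a$ and the coins. For every other agent, $|\bar y_m-\xi_m|<1/(2M)$ has probability at most $1/M$. By Lemma 3,
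$$\mathbb E\,[\mathrm{served}_\theta(\hat w)]\le16hk+k+n_0+1+M\cdot\frac1M=O(\sqrt M\log M).\qquad\blacksquare$$

**Proof of the Remark.** Restrict all losses to $u=0$. The minimizer in Section A.4 has $u=0$, and the piece $O_m$ makes every sublevel set bounded. An algorithm for the restricted problems can be run on the original ones by always setting $u=0$ and ignoring the derivatives in $u$. So both bounds carry over. $\blacksquare$

### A.4 Proof of Lemma 1

We first relate the smoothed losses to the pieces on $Q$. Fix $w=(v,u)$ and put $z=\kappa\,\mathrm{dist}(v,Q)+\zeta(u)\ge0$. The *reference value* of a piece is its value at $(\bar x,\bar y,z)$. Let $\mathcal B$ be the ball of radius $2\varrho$ around $(v,\zeta(u))$.

**Lemma 4 (Smoothing is local).** *If $\Lambda\,\mathrm{dist}(v,Q)>\theta$, then $G_m=G_m^t=O_m\ge4$ on $\mathcal B$, and so $F_m(w)>\theta$. Otherwise every piece is within $2\theta$ of its reference value on $\mathcal B$.*

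*Proof.* Let $q=\Lambda\,\mathrm{dist}(v,Q)/\theta$. At the center of $\mathcal B$, each piece is within $q\theta$ of its reference value. On $\mathcal B$ it moves by at most a further $4\kappa\varrho=\theta$. This proves the second claim.

If $q>1$, then on $\mathcal B$
$$O_m\ge(5M^2+6)q-5M^2-q\theta-\theta\ge4q.$$
The other pieces have reference value at most $1$, so they are at most $3q$. $\square$

The average $\tilde G_m$ is convex, $2\kappa$-Lipschitz and nondecreasing in $\zeta$. Averaging a $2\kappa$-Lipschitz function over balls of radius $\varrho$ gives an $O(\kappa d/\varrho)$-Lipschitz gradient (Duchi et al., 2012). The functions $\mathrm{sp}$ and $\psi$ are convex, nondecreasing and $1$-Lipschitz, with $(1/\theta)$-Lipschitz derivatives. Assumptions 1 and 2 follow by composition, with the stated constants. Lemma 4 gives $F_m(w_0)>\theta$.

Let $w^\star$ have $x$ equal to the vector of $a$, $y=\xi$ and $u=0$. There $\Psi_T=0$ and $z=M\ln2$, so every reference value is at most $0$. By Lemma 4, $\tilde G_m=6\theta$ at this point, and hence $F_m(w^\star)=0$. Since $Q$ lies in the unit cube, $\|w_0-w^\star\|_2\le1+\sqrt d$.

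It remains to check minimal heterogeneity. Put $c=\theta/(5M^2)$ and $b_m=\partial_\zeta\tilde G_m\ge0$. Then
$$\frac{\partial F_m}{\partial u_j}=\psi'_m\cdot\mathrm{sp}'(u_j)\,\big(b_m+c\,\mathbf 1\{j=m\}\big),$$
where $\psi'_m$ is the derivative of $\psi$ at its argument in $F_m$. We have $\mathrm{sp}'>0$, and $\psi'_m>0$ whenever $\nabla F_m\ne0$.

A dependence among the nonzero gradients would thus give a nonzero $\alpha\in\mathbb R^M$ with $\sum_m\alpha_mb_m+c\alpha_j=0$ for every $j$. All $\alpha_j$ are then equal, and $\alpha_1(c+\sum_mb_m)=0$. So $\alpha=0$, a contradiction. $\blacksquare$

### A.5 Proof of Lemma 2

We begin by comparing the functions $\phi_m$.

**Lemma 5 (Order of the agents).** *Let $x\in P$ satisfy $\Psi_t\le\nu_t$, and let $f\in a_t$.*

*(a) If $a(m)$ is a child of $t$, then $\phi_m\ge\phi_f+1$.*

*(b) If $a(m)>t$, then $\phi_m\ge\phi_f+1$, unless some proper ancestor $g$ of $t$ satisfies*
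$$\Pr\nolimits_x[\sigma(m)\ne g]\le3M^2\nu_g/\omega_g.\tag{3}$$

*Proof.* Let $\tau$ attain the maximum in $\phi_f(x)$. Comparison with the empty prefix gives $\Psi^\tau\le(T+3)T\nu_{|\tau|}\le3M^2\nu_{|\tau|}$.

The prefix $(a_1,\dots,a_t)$ has value at least $(T+3)t$. Shorter prefixes have value at most $(T+3)t-2$. So $|\tau|\ge t$.

Suppose $\tau_r\ne a_r$ for some $r\le t$. No team $\sigma_r$ equals both, so
$$\omega_t\le\omega_r\le\Psi^\tau+\Psi_t\le(3M^2+1)\nu_t<\omega_t,$$
a contradiction. Thus $\tau$ extends $(a_1,\dots,a_t)$.

Using the same $\tau$ in $\phi_m$ gives $\phi_m-\phi_f\ge\pi_\tau(m)-\pi(t)$. By (T2), this is at least $1$ in case (a). In case (b) it is at least $1$ unless $m\in\tau_g$ for a proper ancestor $g$ of $t$. In that event, $\omega_g\Pr_x[\sigma(m)\ne g]\le\Psi^\tau\le3M^2\nu_g$. $\square$

We now prove Lemma 2. By Lemma 4 we may assume $\Lambda\,\mathrm{dist}(v,Q)\le\theta$. Below, pieces stand for their reference values, and functions of $x$ are evaluated at $\bar x$. Put
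$$V=\max\{0,O_m,A_{m,1},\dots,A_{m,t}\}.$$

Suppose every hidden piece of $m$ is at most $V/2$. On $\mathcal B$, each is then at most $V/2+2\theta\le\max\{6\theta,V-2\theta\}\le G_m^t$. So $G_m=G_m^t$ on $\mathcal B$, and $F_m=F_m^t$ near $w$.

We may therefore assume that some hidden piece exceeds $V/2$. Hidden pieces are at most $1/2$, so $O_m<1$. It suffices to find $g\in\mathrm{Up}(t)$ that satisfies item 3 and
$$\Psi_g\le\nu_g,\qquad O_j\le0\ \text{ for all }j\in a_g.\tag{4}$$

Indeed, (1), (2) and (4) give $\Pr_{\bar x}[\sigma(j)\ne r]\le\gamma$ for $r\le g$ and $j\in a_r$, which yields item 1. For $j\in a_g$ it follows that $2\beta_j\ge\omega_g\ge\Psi_g$, so $A_{j,r}\le0$ for all $r\le t$. Hence $G_j^t=6\theta$ on $\mathcal B$. Also $O_j\le0$ gives $\mathrm{sp}(u_j)\le z\le5M^2$. So $F_j^t(w)=0$, which is item 2.

**Case 1: $A_{m,r}>V/2$ for some $t<r\le a(m)$.** Write $B_s=4^sA_{m,s}$ and $c=\beta_m+\ell_{m,t}$. We have $B_r>0$, and $B_r>2B_t$ if $B_t\ge0$. Hence $B_r-B_t>|B_t|$. On the other hand, the definition of the pieces gives
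$$B_r-B_t\le(\Psi_r-\Psi_t)-(\ell_{m,r}-\ell_{m,t})-c/T.$$
Combining the two,
$$|B_t|+\frac cT<S:=\sum_{t<s\le r}\omega_s\,\mathbb E_{\bar x}\big[\,|a_s\setminus\sigma_s|\cdot\mathbf 1\{\sigma(m)\notin\mathrm{Up}(s)\}\big].\tag{5}$$
By (2), $S\le M\omega_{t+1}=M\gamma\nu_t$. Therefore $\Psi_t\le|B_t|+3c\le3TS\le\nu_t$, and Lemma 5(b) applies.

Suppose its exception (3) holds for some $g$. The right side of (3) is at most $3M^2\gamma<1/2$, so $c\ge\beta_m\ge\omega_g/2$. Then (5) gives $S>\omega_g/(2M)$.

Now bound $S$ from above. For $t<s\le g$ we have $g\in\mathrm{Up}(s)$ by (T1). By (3) and (1), the corresponding term of $S$ is at most
$$\omega_s\,k\cdot3M^2\nu_g/\omega_g\le3M^2k\gamma\,\omega_g.$$
The terms with $s>g$ sum to at most $M\gamma^2\omega_g$. So $S\le4M^3\gamma\omega_g=\omega_g/(25M)$, a contradiction.

Thus $O_f\le O_m-1<0$ for all $f\in a_t$. So (4) and item 3 hold with $g=t$.

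**Case 2: $E_m>V/2$.** Let $s=a(m)$, and let $p$ be the parent of $s$. Since $E_m>0$ and $|\bar y_m-\xi_m|\le1$, we have $\Psi_p<\nu_p$.

If $s\in\mathrm{Up}(t)$, apply Lemma 5(a) at node $p$. It gives $O_j\le O_m-1<0$ for all $j\in a_p$. So (4) and item 3 hold with $g=p$.

Otherwise $s>t$ and $\Psi_t\le\Psi_p\le\nu_p\le\nu_t$. By (1) and (2), $\Pr_{\bar x}[\sigma(m)=s]\ge1-\gamma$. Since $s\notin\mathrm{Up}(t)$, this rules out (3). Lemma 5(b) then gives (4) and item 3 with $g=t$. $\blacksquare$

### A.6 Proof of Lemma 3

Let $m$ be an erased agent as in the lemma. Put $s=a(m)$, and let $g$ be the parent of $s$. Since $\psi(q)\ge q-\theta$, the bound $F_m(w)\le\theta$ gives $\tilde G_m(v,\zeta(u))\le9\theta$. By Jensen's inequality, $G_m(v,\zeta(u))\le9\theta$.

Lemma 4 forces $\Lambda\,\mathrm{dist}(v,Q)\le\theta$, so every reference value of $m$ is at most $10\theta$. Below, all functions are evaluated at $\bar x$. From $E_m\le10\theta$ we get
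$$\Psi_g/\nu_g\ge\frac1{2M}-20\theta>8\gamma.\tag{6}$$
From $A_{m,s}\le10\theta$ we get $\Psi_s\le\omega_s+3(\beta_m+\ell_{m,s})$.

If a schedule has $\sigma(m)=r<s$, then $\sigma_r\ne a_r$ and $\sigma(m)\in\mathrm{Up}(r)$. Hence $\beta_m\le\omega_s+\ell_{m,s}$, and
$$\Psi_s\le4\omega_s+6\ell_{m,s}.\tag{7}$$
We count the agents in two groups.

**Agents with $\Psi_s>8\omega_s$.** By (7), $\ell_{m,s}\ge\Psi_s/12$. By (1) and (2), $\Psi_T\le\frac98\Psi_s$. So $\ell_{m,T}\ge\Psi_T/14>0$. In any schedule, at most $hk$ agents have their position in $\mathrm{Up}(r)$. Therefore $\sum_j\ell_{j,T}\le hk\,\Psi_T$, and this group has at most $14hk$ agents.

**Agents with $\Psi_s\le8\omega_s$.** Let $s^*$ be the largest position in this group. If a member had $g<s^*$, then
$$\Psi_g\le\Psi_{s^*}\le8\omega_{s^*}\le8\omega_{g+1}=8\gamma\nu_g,$$
contradicting (6). So $s\le s^*\le g$, and $g\in\mathrm{Up}(s^*)$ by (T1). The nodes of $\mathrm{Up}(s^*)$ have at most $2h$ children, so this group has at most $2hk$ agents. $\blacksquare$

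## B Missing Details from Section 4

### B.1 Proof of Theorem 3

We use the Lyusternik–Shnirel'man form of the Borsuk–Ulam theorem (Matoušek, 2003, Theorem 2.1.1): *if the unit sphere of $\mathbb R^d$ is covered by at most $d$ closed sets, one of them contains two antipodal points.*

Each phase is finite, so the algorithm stops. Boundary grid points have every loss above $\epsilon+\delta$. Neighbors are at distance at most $\delta/L$, so every other point of a phase has $F_m>\epsilon$ for all $m\in A$. Hence no agent defects while it is in $A$. For a fixed problem, the set of points broadcast in a phase depends only on $A$.

**Lemma 6 (Some agent surrounds the optimum).** *For each nonempty $A$ there is an agent $o(A)\in A$, depending only on $A$ and the problem, such that $\mathrm{dist}(w^\star,\mathrm{conv}(V_{o(A)}))\le\delta/L$ after the phase with set $A$.*

*Proof.* For $m\in A$, let $D_m$ be the set of unit vectors $e$ for which some point of this phase with $F_m\le\epsilon+\delta$ lies within $\delta/L$ of the ray $w^\star+\mathbb R_{\ge0}\,e$. Each $D_m$ is closed, since the phase has finitely many points.

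These sets cover the sphere. Given $e$, walk along the ray from the boundary of the cube to $w^\star$ in steps shorter than $\eta$, and round each position to the grid. This gives a path of neighbors that starts on the boundary and stays within $\delta/L$ of the ray. At its last point all losses are at most $\delta$. The first point of the path at which some $m\in A$ has $F_m\le\epsilon+\delta$ is broadcast, so $e\in D_m$.

Since $|A|\le d$, some $D_m$ contains a pair $e,-e$. Let $o(A)$ be the least such $m$. Two points of $V_m$ lie within $\delta/L$ of opposite rays from $w^\star$. A convex combination of them then lies within $\delta/L$ of $w^\star$. $\square$

After the phase with set $A$, the removed agent equals $o(A)$ with probability $1/|A|$. The removed agents are distinct. So the expected number of agents with $\mathrm{dist}(w^\star,\mathrm{conv}(V_m))\le\delta/L$ is at least $\sum_{i=1}^M1/i$.

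The output $\hat w$ is within $\delta/L$ of at least as many of these hulls as $w^\star$ is. By convexity, $F_m\le\epsilon+\delta$ on $\mathrm{conv}(V_m)$. Each such agent therefore has $F_m(\hat w)\le\epsilon+2\delta$. $\blacksquare$
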